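\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}[section]

\begin{document}

\title{A short proof of the complexity bound for multiobjective block coordinate descent under H\"older continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Santa Cruz Calder\'on, Matos Ascona, Amaral and de Souza: their block coordinate descent method for nonconvex multiobjective problems stops at an $\epsilon$-Pareto stationary point within $O(\epsilon^{-(\beta+1)/\beta})$ iterations, $\beta$ being the least of the H\"older exponents. The algorithm, the assumptions and the explicit constant are unchanged. We show that, unless the regularization parameter $\sigma$ is below a fixed constant, a rejected step $s$ satisfies $\epsilon<4\sigma\|s\|<\omega(\|s\|)$, where one function $\omega$ serves all the objectives and blocks. The monotonicity of $\omega(t)$ and of $\omega(t)/t$ then bounds $\sigma$. We also deduce the impossibility result of the same authors from a single identity for a weighted sum of the objectives.
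\end{abstract}

\noindent\textbf{Keywords:} multiobjective optimization; block coordinate descent; quadratic regularization; H\"older continuity; worst-case complexity.

\noindent\textbf{MSC Classification:} 90C29, 90C26, 90C60, 65K05.

\section{Introduction}\label{sec:intro}

This paper concerns the simultaneous minimization of several smooth, possibly nonconvex, functions by steps that change one block of variables at a time. The goal is a point at which some convex combination of the gradients has norm at most $\epsilon$. Since the work of Fliege and Svaiter \cite{FS00}, the usual way of decreasing all the objectives at once has been to minimize the largest of their local models.

For gradients that are H\"older continuous with exponent $\beta$, Cartis, Gould and Toint \cite{CGT17,CGT19} bounded the number of iterations of scalar quadratic regularization by $O(\epsilon^{-(\beta+1)/\beta})$. Calder\'on, Diniz-Ehrhardt and Mart\'inez \cite{CDM22} obtained this order with several objectives, and Amaral, Andreani, Secchin and Silva \cite{AASS26} obtained it with blocks and one objective. Santa Cruz Calder\'on, Matos Ascona, Amaral and de Souza \cite{SMAS26} combined the two settings. They showed that monotone block steps alone can stall, added a step in all the variables, and proved the same order for the resulting method \cite[Theorem~4.2]{SMAS26}. This is the theorem that we reprove.

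The only earlier proof of it that we know is the original one, which is adapted from \cite{AASS26}. The same order was recently proved by Miyazaki, Ito and Yagishita \cite{MIY26} for a proximal gradient method, through the inexact quadratic upper bound of Nesterov \cite{Nes15}, and by Amaral, Assun\c{c}\~ao, Krulikovski and Souza \cite{AAKS26} for a proximal block method with a line search. These two methods solve their subproblems exactly and use other acceptance tests, so their analyses do not cover the method of \cite{SMAS26}, which allows inexact steps and indefinite model matrices.

The difficulty is to bound the regularization parameter $\sigma$, which is doubled whenever a trial step $s$ is rejected. In \cite{SMAS26}, a lower bound on $\|s\|$ that depends on $\sigma$ is substituted into the H\"older remainder. This gives an inequality with different powers of $\sigma$ on its two sides, and hence one acceptance threshold for each objective and block. The thresholds are then rescaled in $\epsilon$ and compared. We use instead the chain
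\[
  \epsilon<4\sigma\|s\|<\omega(\|s\|),
\]
satisfied by every rejected step once $\sigma$ exceeds a fixed constant. Its outer terms do not contain $\sigma$ and say that a rejected step is long. Its second inequality says that a long step is rejected only if $\sigma$ is small. The paper makes three simplifications.
\begin{itemize}
\item The thresholds and the sufficient decrease theorem of \cite{SMAS26} are replaced by two uses of monotonicity (Lemma~\ref{lem:doubling}). The only computation with the exponents is one evaluation of $\omega$, which returns exactly the constant of \cite{SMAS26} (Theorem~\ref{thm:main}).
\item Trial steps are shown to exist without strong convexity estimates, active sets or directional derivatives of a maximum (Lemma~\ref{lem:existence}).
\item The impossibility result is proved without a case analysis (Proposition~\ref{prop:stall}).
\end{itemize}

The two elementary estimates behind the chain, and the final summation of the decreases, are standard and also appear in \cite{SMAS26}; we prove them again here. The closest precedent for the chain is the proof of \cite[Lemma~3.5]{CGT19}, where, for a different scalar method, $\sigma$ is eliminated between two inequalities in the course of verifying an explicit threshold. Further credit is given after each proof.

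Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:method} describes the method, Section~\ref{sec:analysis} proves the bounds, and Section~\ref{sec:conclusions} concludes. The complete proof of the main theorem consists of Lemma~\ref{lem:existence}, Lemma~\ref{lem:doubling} and the proof of Theorem~\ref{thm:main}. It relies on no result from the cited papers.

\section{Preliminaries}\label{sec:prelim}

The definitions and assumptions of this section are those of \cite{SMAS26}.

\subsection{Notation and problem formulation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, $e_l$ for the canonical vectors, and $\Delta^{r-1}$ for the set of $\gamma\in\mathbb{R}^r_+$ with $\sum_i\gamma_i=1$. The problem is to minimize $F=(f_1,\dots,f_r)$ over $\mathbb{R}^n$ in the Pareto sense, where $r\geq1$ and each $f_i$ is of class $C^1$.

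Nonempty sets $J_1,\dots,J_q$, with $q\geq2$, partition $\{1,\dots,n\}$ and are called the \emph{proper blocks}. Block $0$ is $J_0:=\{1,\dots,n\}$. We put $n_j:=|J_j|$, let $U_j$ be the matrix with columns $e_l$, $l\in J_j$, and write $\nabla_{(j)}f_i:=U_j^T\nabla f_i$. When no range is given, $i$ runs over $\{1,\dots,r\}$, and $j$ and $\ell$ run over $\{0,\dots,q\}$.

\subsection{Stationarity measures}

\begin{definition}
For $x\in\mathbb{R}^n$, let
\[
  G_j(x):=\min_{\gamma\in\Delta^{r-1}}\Big\|\sum_i\gamma_i\nabla_{(j)}f_i(x)\Big\|_\infty,\qquad G(x):=G_0(x).
\]
The point $x$ is \emph{Pareto stationary} if $G(x)=0$, and \emph{$\epsilon$-Pareto stationary} if $G(x)\leq\epsilon$.
\end{definition}

\subsection{Assumptions}

Below, $x^0$ is the starting point and $B_{i,(j)}(x)\in\mathbb{R}^{n_j\times n_j}$ is the matrix used to model $f_i$ on block $j$ at $x$.

\begin{assumption}\label{as:holder}
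There are constants $L_{i,j}>0$ and $\beta_{i,j}\in(0,1]$ such that, for all $i$, $j$, $x\in\mathbb{R}^n$ and $s\in\mathbb{R}^{n_j}$,
\[
  f_i(x+U_js)-f_i(x)\leq\langle\nabla_{(j)}f_i(x),s\rangle+L_{i,j}\|s\|^{1+\beta_{i,j}}.
\]
\end{assumption}

\begin{assumption}\label{as:matrices}
All the matrices $B_{i,(j)}(x)$ are symmetric, and their norms are bounded by a common constant $B\geq1$.
\end{assumption}

\begin{assumption}\label{as:below}
Some objective $f_{i_0}$ is bounded below by $f_{\mathrm{low}}\in\mathbb{R}$ on $\{x:\ f_{i_0}(x)\leq f_{i_0}(x^0)\}$.
\end{assumption}

\section{The method}\label{sec:method}

This section recalls the method of \cite{SMAS26} and shows that its trial steps exist.

\subsection{The block subproblem}

For an iterate $x^k$, a block $j$ and a parameter $\sigma>0$, put
\[
  g_i:=\nabla_{(j)}f_i(x^k),\qquad H_i:=B_{i,(j)}(x^k)+2\sigma I,\qquad
  \varphi_i(s):=\langle g_i,s\rangle+\tfrac12\langle H_is,s\rangle .
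\]
Trial steps minimize $\max_i\varphi_i$ approximately, in the following sense, where $\theta>0$ is fixed.

\begin{definition}
A pair $(s,\gamma)\in\mathbb{R}^{n_j}\times\Delta^{r-1}$ is \emph{acceptable} if
\begin{align}
  \max_i\varphi_i(s)&\leq0,\label{eq:acc1}\\
  \Big\|\sum_i\gamma_i\nabla\varphi_i(s)\Big\|&\leq\theta\|s\|.\label{eq:acc2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:existence}
If every $H_i$ is positive definite, then an acceptable pair exists.
\end{lemma}

\begin{proof}
The function $\max_i\varphi_i$ is continuous, coercive and zero at the origin, so it has a minimizer $s$, which satisfies \eqref{eq:acc1}. Choose $\gamma\in\Delta^{r-1}$ so that $v:=\sum_i\gamma_i\nabla\varphi_i(s)$ has the least norm. Since $v$ is the projection of $0$ onto the convex hull of the $\nabla\varphi_i(s)$, we have $\langle\nabla\varphi_i(s),v\rangle\geq\|v\|^2$ for all $i$. If $v\neq0$, a small move from $s$ along $-v$ would decrease every $\varphi_i$, and hence their maximum. Thus $v=0$, and \eqref{eq:acc2} holds.
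\end{proof}

This is the classical argument that a weak Pareto minimizer is Pareto stationary \cite{FS00}, written with the least-norm element as in \cite{Des12} and applied to the models. It takes the place of \cite[Lemma~3.1]{SMAS26}. That lemma also gives uniqueness of $s$ and complementarity of $\gamma$, neither of which is needed for the complexity bound.

\subsection{The algorithm}

We first reprove \cite[Proposition~3.1]{SMAS26}, which explains why the algorithm includes block $0$. The complexity bounds do not depend on it.

\begin{proposition}\label{prop:stall}
Let $n\geq r\geq2$, and suppose that no proper block contains $R:=\{1,\dots,r\}$. For $x=(z,y)\in\mathbb{R}^r\times\mathbb{R}^{n-r}$, put $\psi(y):=\frac12\max\{\|y\|-1,0\}^2$ and $f_i(x):=z_i+\frac12\|z\|^2+\psi(y)$, with $\|y\|=0$ if $n=r$. Let $\bar\Omega$ be defined by
\[
  z_i\leq0\quad(i\in R),\qquad \sum_{i\in J_j\cap R}|z_i|\leq1\quad(1\leq j\leq q),\qquad \|y\|\leq1,
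\]
and let $\Omega$ be the subset where all these inequalities are strict and $\sum_iz_i\neq-1$. For $x\in\bar\Omega$ and $j\geq1$, we have the following.
\begin{enumerate}
\item[(a)] A step from $x$ on block $j$ that increases no objective stays in $\bar\Omega$ and leaves $z$ unchanged.
\item[(b)] $G_j(x)=0$.
\item[(c)] $G(x)=0$ exactly when $\sum_iz_i=-1$. The set $\Omega$ is open and nonempty, and $G>0$ on it.
\item[(d)] A sequence of proper-block steps that starts at $x^0\in\Omega$ and never increases an objective stays in $\bar\Omega$ and has $G(x^k)=G(x^0)>0$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $\bar\Omega$, both $\psi$ and $\nabla\psi$ vanish, so $\sum_i\gamma_i\nabla f_i(x)=(\gamma+z,0)$ for every $\gamma\in\Delta^{r-1}$. Take $\gamma_i:=-z_i$ for $i\in J_j\cap R$, and put the remaining weight on an index of $R\setminus J_j$. Then $(\gamma+z,0)$ vanishes on $J_j$, which is (b). For the same reason, if $d=(d_z,d_y)$ is supported on $J_j$,
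\[
  \sum_i\gamma_i\big(f_i(x+d)-f_i(x)\big)=\tfrac12\|d_z\|^2+\psi(y+d_y).
\]
If no objective increases, both terms on the right vanish, which is (a). Finally, on $\bar\Omega$, the value $G(x)=\min_{\gamma\in\Delta^{r-1}}\|\gamma+z\|_\infty$ depends only on $z$ and is zero exactly when $\sum_iz_i=-1$. The set $\Omega$ is open by its definition and contains the point with $z_i=-1/(2r)$ for all $i$ and $y=0$. This gives (c), and (d) follows from (a) by induction.
\end{proof}

The example and the weights are from \cite{SMAS26}, where the weights serve only for (b), and (a) is proved by a case analysis on the largest component of the step.

\begin{algo}\label{alg}
The data are $x^0\in\mathbb{R}^n$, $\alpha,\epsilon\in(0,1)$, $\theta>0$ and $\sigma_0\geq1$. Put $\sigma_\ell^0:=\sigma_0$ for all $\ell$. Iteration $k=0,1,\dots$ is as follows.

\smallskip\noindent\textbf{Step 1.} Examine the proper blocks in any order, each at most once, until one with $G_j(x^k)>\epsilon$ is found. If there is none, return $x^k$ when $G(x^k)\leq\epsilon$, and take $j:=0$ otherwise. Put $\sigma\leftarrow\sigma_j^k$.

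\smallskip\noindent\textbf{Step 2.} While some $H_i$ has an eigenvalue smaller than $\theta$, double $\sigma$. Then take any acceptable pair $(s,\gamma)$.

\smallskip\noindent\textbf{Step 3.} If the inequality
\begin{equation}\label{eq:test}
  f_i(x^k+U_js)-f_i(x^k)\leq-\frac{\alpha\epsilon^2}{16\sigma}
\end{equation}
fails for some $i$, reject $s$, double $\sigma$ and return to Step~2.

\smallskip\noindent\textbf{Step 4.} Put $x^{k+1}:=x^k+U_js$ and, for every $\ell$, take any $\sigma_\ell^{k+1}\in[1,\max\{\sigma,\sigma_\ell^k\}]$.
\end{algo}

This is Algorithm~3.1 of \cite{SMAS26} with its steps regrouped: Step~1 gathers Steps~1--4 and~7 there, Step~2 is Step~5, and Steps~3 and~4 are Step~6. The pair in Step~2 exists by Lemma~\ref{lem:existence}, and $G_j(x^k)>\epsilon$ whenever Step~2 is reached.

\section{Convergence analysis}\label{sec:analysis}

This section bounds the values of $\sigma$ that can be doubled and then counts the iterations.

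\subsection{Rejected steps}

For $t>0$, define
\[
  \omega(t):=\max_{i,j}\frac{2Bt+4L_{i,j}t^{\beta_{i,j}}}{1-\alpha}.
\]
The function $\omega(t)$ is increasing and $\omega(t)/t$ is nonincreasing, because this is true of each term in the maximum.

\begin{lemma}\label{lem:doubling}
Under Assumptions~\ref{as:holder} and~\ref{as:matrices}, let $\rho>0$ satisfy $\omega(\rho)\leq\epsilon$. Whenever Algorithm~\ref{alg} doubles a value $\sigma$, we have $2\sigma<\max\{B+\theta,\ \epsilon/(2\rho)\}$.
\end{lemma}

\begin{proof}
We may suppose that $2\sigma\geq B+\theta$. The eigenvalues of every $H_i$ then lie in $[2\sigma-B,2\sigma+B]\subset[\theta,4\sigma-\theta]$, so the doubling takes place in Step~3. Let $(s,\gamma)$ be the rejected pair and $t:=\|s\|$. Since $g_i=\nabla\varphi_i(s)-H_is$, condition \eqref{eq:acc2} gives
\begin{equation}\label{eq:lower}
  \epsilon<G_j(x^k)\leq\Big\|\sum_i\gamma_ig_i\Big\|\leq\theta t+(4\sigma-\theta)t=4\sigma t .
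\end{equation}
Let $i$ violate \eqref{eq:test}. Condition \eqref{eq:acc1} gives $\langle g_i,s\rangle\leq-\frac12(2\sigma-B)t^2$, so, by \eqref{eq:lower} and Assumption~\ref{as:holder},
\begin{equation}\label{eq:upper}
  -\alpha\sigma t^2<-\frac{\alpha\epsilon^2}{16\sigma}<f_i(x^k+U_js)-f_i(x^k)\leq-\sigma t^2+\frac B2t^2+L_{i,j}t^{1+\beta_{i,j}} .
\end{equation}
Add $\sigma t^2$ to the two ends of \eqref{eq:upper} and multiply by $4/((1-\alpha)t)$. Together with \eqref{eq:lower}, this yields
\[
  \epsilon<4\sigma t<\omega(t).
\]
Thus $\omega(t)>\omega(\rho)$, so $t>\rho$, and therefore $4\sigma<\omega(t)/t\leq\omega(\rho)/\rho\leq\epsilon/\rho$.
\end{proof}

Estimate \eqref{eq:lower} and the last inequality in \eqref{eq:upper} correspond to Lemmas~4.2 and~4.1 of \cite{SMAS26}. The last line of the proof replaces the threshold computation of Theorem~4.1 there. The inequality $\epsilon<\omega(t)$ is the analogue of inequality (3.18) in \cite{CGT19}.

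\subsection{Complexity bounds}

Let
\[
  \beta:=\min_{i,j}\beta_{i,j},\qquad
  c:=\max\bigg\{\sigma_0,\ B+\theta,\ \frac12\max_{i,j}\Big(\frac{2B+4L_{i,j}}{1-\alpha}\Big)^{1/\beta_{i,j}}\bigg\},\qquad
  \sigma_{\max}:=c\,\epsilon^{(\beta-1)/\beta}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:holder} to~\ref{as:below}, all the parameters $\sigma$ and $\sigma_\ell^k$ of Algorithm~\ref{alg} lie in $[1,\sigma_{\max}]$, and the algorithm returns a point $x^K$ with $G(x^K)\leq\epsilon$ and
\[
  K\leq K_\epsilon:=\frac{16c\,\big(f_{i_0}(x^0)-f_{\mathrm{low}}\big)}{\alpha}\,\epsilon^{-(\beta+1)/\beta}.
\]
\end{theorem}

\begin{proof}
Take $\rho:=\epsilon^{1/\beta}/(2c)$. Since $\rho<1$, we have $\rho\leq\rho^{\beta_{i,j}}$, and the definition of $c$ gives
\[
  \omega(\rho)\leq\max_{i,j}\,(2c\rho)^{\beta_{i,j}}=\max_{i,j}\epsilon^{\beta_{i,j}/\beta}=\epsilon .
\]
Also, $\epsilon/(2\rho)=\sigma_{\max}\geq c\geq\max\{\sigma_0,B+\theta\}$. Hence the parameters start in $[1,\sigma_{\max}]$, and they stay there under doubling, by Lemma~\ref{lem:doubling}, and under the choice in Step~4. In particular, each iteration has at most $\log_2\sigma_{\max}$ doublings, so it ends. By \eqref{eq:test} and Assumption~\ref{as:below}, after $k$ accepted steps,
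\[
  f_{\mathrm{low}}\leq f_{i_0}(x^k)\leq f_{i_0}(x^0)-k\,\frac{\alpha\epsilon^2}{16\sigma_{\max}},
\]
whence $k\leq K_\epsilon$. The algorithm therefore stops, and it can do so only at a point with $G\leq\epsilon$.
\end{proof}

This is \cite[Theorem~4.2]{SMAS26} with the same constant $\eta=16c$. Indeed, the third entry of $c$ is written there as $2\max_{i,j}\sigma_{i,j}(1)$, where
\[
  \sigma_{i,j}(1)=\Big(\frac{B/2+L_{i,j}}{1-\alpha}\,4^{1-\beta_{i,j}}\Big)^{1/\beta_{i,j}}=\frac14\Big(\frac{2B+4L_{i,j}}{1-\alpha}\Big)^{1/\beta_{i,j}}.
\]
The proof also covers the variant in which $G_j$ is defined with the Euclidean norm, since \eqref{eq:lower} remains true.

\begin{remark}\label{rem:radius}
For any $\rho>0$ with $\omega(\rho)\leq\epsilon$, the same proof, with $\max\{\sigma_0,B+\theta,\epsilon/(2\rho)\}$ in place of $\sigma_{\max}$, gives
\begin{equation}\label{eq:general}
  K\leq\frac{16\big(f_{i_0}(x^0)-f_{\mathrm{low}}\big)}{\alpha\epsilon^2}\,\max\Big\{\sigma_0,\ B+\theta,\ \frac{\epsilon}{2\rho}\Big\}.
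\end{equation}
For instance, take the largest $\rho$ for which $2B\rho$ and all the $4L_{i,j}\rho^{\beta_{i,j}}$ are at most $(1-\alpha)\epsilon/2$. Then
\[
  \frac{\epsilon}{2\rho}=\max\bigg\{\frac{2B}{1-\alpha},\ \frac{\epsilon}{2}\max_{i,j}\Big(\frac{8L_{i,j}}{(1-\alpha)\epsilon}\Big)^{1/\beta_{i,j}}\bigg\},
\]
so $\sigma_0$, $B$ and $\theta$ affect only a term of order $\epsilon^{-2}$. Moreover, \eqref{eq:general} does not need the remainder in Assumption~\ref{as:holder} to be a power. It holds for a remainder $\|s\|\,m(\|s\|)$, with $m(t)$ nondecreasing and $m(t)/t$ nonincreasing, on taking $\omega(t):=(2Bt+4m(t))/(1-\alpha)$.
\end{remark}

For completeness, we derive the evaluation bounds of \cite[Theorem~4.3]{SMAS26}. The counting argument is the one used there. Computing all the partial gradients on block $j$ at one point counts as $n_j/n$ \emph{gradient equivalents}.

\begin{corollary}
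Under Assumptions~\ref{as:holder} to~\ref{as:below}, let $N$ be the number of evaluations of $F$ made by Algorithm~\ref{alg}, and let $D:=\log_2(\sigma_{\max}/\sigma_0)$.
\begin{enumerate}
\item[(a)] In all cases, $N\leq1+K_\epsilon(1+\log_2\sigma_{\max})$.
\item[(b)] If Step~4 always takes $\sigma_j^{k+1}\geq\sigma/2$ and $\sigma_\ell^{k+1}\geq\sigma_\ell^k$ for $\ell\neq j$, then $N\leq1+2K_\epsilon+(q+1)D$.
\item[(c)] If Step~4 always gives all the blocks a common value that is at least $\sigma/2$, then $N\leq1+2K_\epsilon+D$. If this value is always at least $\sigma$, then $N\leq1+K_\epsilon+D$.
\item[(d)] The algorithm uses at most $q(K_\epsilon+1)$ values of the measures $G_j$ with $j\geq1$, at most $K_\epsilon+1$ values of $G$, and at most $K_\epsilon+1$ gradient equivalents.
\end{enumerate}
\end{corollary}

\begin{proof}
If iteration $k<K$ has $m_k$ doublings, then $N\leq1+K+\sum_km_k$, and $m_k\leq\log_2\sigma_{\max}$ gives (a). In (b), iteration $k$ changes $\sum_\ell\log_2\sigma_\ell^k$ by at least $m_k-1$, and the total change is at most $(q+1)D$. In (c), it changes the binary logarithm of the common value by at least $m_k-1$ in the first case and $m_k$ in the second, and the total change is at most $D$. For (d), each measure and each partial derivative is needed at most once at each of $x^0,\dots,x^K$, and at no other point.
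\end{proof}

\section{Conclusions}\label{sec:conclusions}

We proved the iteration bound of \cite{SMAS26}, with its constant, from the fact that a step rejected with $2\sigma\geq B+\theta$ is longer than a radius that does not depend on $\sigma$. The argument applies each of the two acceptability conditions once and needs only the monotonicity of $\omega(t)$ and $\omega(t)/t$. For this reason it also separates the algorithmic constants from the H\"older constants and extends to remainders that are not powers (Remark~\ref{rem:radius}). We have not examined whether the analysis of higher-order models, such as those of \cite{CDM22}, can be shortened in the same way.

\end{document}
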